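\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand\rank{\operatorname{rank}}
\newcommand\dist{\operatorname{dist}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\R{{\mathbf{R}}}
\newcommand\one{{\mathbf{1}}}
\newcommand\eps{{\varepsilon}}
\newcommand\CA{{\mathcal A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Singular vectors of a hidden matrix]{Singular vectors of a hidden matrix under random perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vu's probabilistic $\sin$-theorem for a low rank $n\times n$ matrix contains the term $n/(\sigma\delta)$, where $\sigma$ is the largest singular value and $\delta$ is the gap below it. For gaussian noise this term was later removed. We ask:

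\vskip2mm
\centerline{\it Can it still be removed if the matrix is hidden in a larger array of noise?}
\vskip2mm

For gaussian noise, every fixed rank $r\ge2$ and an array of size $N=\lfloor n^\beta\rfloor$ with $\beta\ge1$ fixed, we find, up to a constant factor, the best accuracy with which any method can estimate the first singular vector. For $\beta>2$, Vu's term is necessary. For smaller $\beta$, it is replaced by terms of other orders. The orders that occur are the odd numbers up to $2r-3$ and the even numbers up to $4r-6$. In particular, the rank enters the exponent: for $\beta$ close to $1$, the term becomes $(\sqrt N/\sigma)^{4r-7}/\delta$.
\end{abstract}

\maketitle

{\it MSC indices: 15A42, 62C20, 62H25}

\section{Introduction}

The useful part of a large data matrix often has low rank and occupies only some of the rows and columns. One is not told which ones, and all entries are noisy. This is the usual model for biclustering (see \cite{YMB} and its references), and it leads to the following problem.

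\begin{problem}\label{problem}
An $N\times N$ matrix $A$ of rank at most $r$ vanishes outside an unknown $n\times n$ submatrix. Given $Y=A+E$, where $E$ is random noise, estimate the first right singular vector $v_1=v_1(A)$.
\end{problem}

We write $\sigma_1\ge\sigma_2\ge\dots$ for the singular values of $A$, and $\|\cdot\|$ for the euclidean and spectral norms. The error of a unit vector $v$ is $\sin\angle(v,v_1)$. This is the distance from $v$ to the line $\R v_1$, and it defines a metric on lines.

\subsection{Known perturbation bounds}

Suppose first that $N=n$, so that nothing is hidden. Let $\sigma=\sigma_1$, $\delta=\sigma_1-\sigma_2$ and $v_1'=v_1(A+E)$. If $E$ has independent Bernoulli or standard gaussian entries, then $\|E\|$ is of order $\sqrt n$, and Wedin's theorem \cite{Wed} bounds the error of $v_1'$ by $O(\sqrt n/\delta)$.

Vu \cite{Vu} discovered that a much smaller gap suffices when the rank is low. For $r\le n^{1-\Omega(1)}$ and $\sigma\le n^{O(1)}$, he proved that with high probability
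\begin{equation}\label{eq:Vu}
\sin^2\angle(v_1,v_1')=O\Big(\frac{\sqrt{r\log n}}{\delta}+\frac{\sqrt n}{\sigma}+\frac{n}{\sigma\delta}\Big).
\end{equation}
O'Rourke, Vu and Wang \cite{OVW1} obtained a bound of the same shape with $\sin$ in place of $\sin^2$. In \cite{OVW2} they removed the last term for gaussian noise, with a factor polynomial in $r$ and $\log n$ in the first term. See also \cite{Wang}, and \cite{Zhong} for hermitian matrices. Thus, for fixed rank and $\sigma\gg\sqrt n$, a polylogarithmic gap is enough, and the condition $\sigma\delta\gg n$ looks like a defect of the first proof.

\subsection{Hidden data}

Vu's proof, however, is very robust. It compares the value of $\|(A+E)v\|$ at the maximizer with its value at $v_1$, and controls the noise by a union bound. An argument of this kind also works when the maximum is taken over sparse vectors. It solves Problem \ref{problem} for every $N$, provided that $\delta\gg\sqrt r$ and $\sigma\delta\gg d$, where
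$$d:=n\log(eN/n)$$
(see Proposition \ref{prop:variational}). By contrast, \cite{OVW2} uses the resolvent of the whole noise matrix, and needs $\sigma$ to be at least of order $\sqrt N$.

\begin{question}\label{question}
In Problem \ref{problem}, how far can the condition $\sigma\delta\gg d$ be weakened, if any method is allowed?
\end{question}

To make this precise, let $2\le r\le n\le N$ and $0<\delta\le\sigma$. Let $\CA$ be the set of real $N\times N$ matrices with at most $n$ nonzero rows, at most $n$ nonzero columns, and
$$\rank A\le r,\qquad \sigma_1\ge\sigma,\qquad \sigma_1-\sigma_2\ge\delta .$$
Unless stated otherwise, $E$ has independent standard gaussian entries. An \emph{estimator} is a unit vector $\hat v$ computed from $Y$ and the five parameters, possibly with extra randomness. The \emph{optimal accuracy} $\eps^*$ is the infimum of all $\eps$ for which some estimator satisfies
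$$\P\big(\sin\angle(\hat v,v_1(A))\le\eps\big)\ge0.9\quad\text{for every }A\in\CA .$$

\begin{remark}
The choice of gaussian noise matters for a lower bound that covers all estimators. With Bernoulli noise, an entry of $A$ of absolute value less than one can be read off exactly from the corresponding entry of $Y$. We claim no lower bound in that model. We also place no limit on running time, and our estimator uses exhaustive search.
\end{remark}

\subsection{Low rank and optimal bounds}

The answer to Question \ref{question} depends both on the size of the array and on the rank. We start with the two extreme cases.

\begin{corollary}\label{cor:extreme}
Fix $r\ge2$ and $\beta\ge1$. Let $N=\lfloor n^\beta\rfloor$ with $n$ sufficiently large. The following hold uniformly in $0<\delta\le\sigma$. If $\beta>2$, then
\begin{equation}\label{eq:large}
\eps^*=\Theta\Big(\min\Big\{1,\ \frac1\delta+\frac{\sqrt d}{\sigma}+\frac{d}{\sigma\delta}\Big\}\Big).
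\end{equation}
If $\beta\le\frac{4r-6}{4r-7}$, then
\begin{equation}\label{eq:small}
\eps^*=\Theta\Big(\min\Big\{1,\ \frac1\delta+\frac{\sqrt d}{\sigma}+\frac1\delta\Big(\frac{\sqrt N}{\sigma}\Big)^{4r-7}\Big\}\Big).
\end{equation}
\end{corollary}

By \eqref{eq:large}, Vu's condition cannot be weakened at all in a large array. In \eqref{eq:small} the rank has a different role from the one it has in \eqref{eq:Vu}. For $\sqrt d\ll\sigma\le\sqrt N$, each additional unit of rank multiplies the necessary gap by $(N/\sigma^2)^2$, which can be a power of $n$.

To describe all cases, set
$$K_r:=\{1,3,5,\dots,2r-3\}\cup\{2,4,6,\dots,4r-6\}.$$
Thus $K_2=\{1,2\}$ and $K_3=\{1,2,3,4,6\}$. Our main result gives one obstruction for each element of $K_r$.

\begin{theorem}[Lower bound]\label{theorem:lower}
For every $k\ge1$ there is $c=c(k)>0$ such that the following holds. If $k\in K_r$ and $n\ge4k$, then
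$$\eps^*\ge c\min\Big\{1,\ \frac{\sqrt r}{\delta}+\frac{\sqrt d}{\sigma}+\frac{d_k^{\,k/2}}{\sigma^{k-1}\delta}\Big\},
\qquad d_k:=n\log\Big(1+\frac{N^{1-1/k}}{n}\Big).$$
\end{theorem}

The next theorem shows that the list $K_r$ is complete. Define the \emph{critical gap}
$$\Delta:=\max_{k\in K_r}\ \frac{\min\{d,\ N^{1-1/k}\}^{k/2}}{\sigma^{k-1}} .$$
The term $k=1$ equals $1$.

\begin{theorem}[Upper bound]\label{theorem:upper}
For every $r\ge2$ there is $C=C(r)$ such that
$$\eps^*\le C\Big(\frac{\sqrt d}{\sigma}+\frac{\Delta}{\delta}\Big).$$
\end{theorem}

Let $N=\lfloor n^\beta\rfloor$. If $\beta(1-1/k)\le1$, then $d_k\ge N^{1-1/k}/2$, and otherwise $d_k=\Omega(d)$. Hence, for all fixed $r\ge2$ and $\beta\ge1$ and all large $n$,
\begin{equation}\label{eq:rate}
\eps^*=\Theta\Big(\min\Big\{1,\ \frac{\sqrt d}{\sigma}+\frac{\Delta}{\delta}\Big\}\Big).
\end{equation}
For arbitrary $N$, the two theorems match up to a factor $O(\log^{2r-3}(eN/n))$.

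Corollary \ref{cor:extreme} follows from \eqref{eq:rate}. We may assume $\sigma\ge\sqrt d$. In the first case the minimum in the definition of $\Delta$ equals $d$ for all $k\ge2$, and in the second it equals $N^{1-1/k}$ for all $k\in K_r$.

As an example, take $N=\lfloor n^{1.1}\rfloor$ and $\sigma=n^{0.51}$. Then $\eps^*\to0$ if and only if $\delta/\Delta\to\infty$, and $\Delta$ has the following order.
$$
\begin{array}{c|ccccc}
r&2&3&4&5,\,6&\ge7\\ \hline
\Delta\rule{0pt}{2.6ex}&n^{0.04}&n^{0.20}&n^{0.36}&n^{0.39}\log^6n&n^{0.40}
\end{array}
$$
Vu's condition asks for $\delta\gg n^{0.49}\log n$. If the location of the submatrix were known, any gap tending to infinity would do.

\vskip2mm
{\it Where the terms come from.} Informally, one can estimate $A$ up to an error of norm $\sqrt d$. The $k$th order effect of this error on the top singular values is $d^{k/2}/\sigma^{k-1}$. This effect can also be measured directly, by a polynomial of degree $k$ in the data, with error $N^{(k-1)/2}/\sigma^{k-1}$. The smaller of the two remains. To produce an effect of order $k$ we hide a cycle when $k$ is odd and a path when $k$ is even. A path is traversed twice and uses half as much rank, which explains the shape of $K_r$.

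\vskip2mm
{\it Related work.} Yang, Ma and Buja \cite{YMB} studied minimax rates for estimating the matrix $A$ itself in this model. The gap plays no part in that problem. Lower bounds of the type $\sqrt d/\sigma$ are standard in sparse PCA \cite{BJNP,VL}, and those of the type $1/\delta$ are also known \cite{CWC}. We include their short proofs.

The case $k=2$ of our construction rests on the known difficulty of estimating the squared length of a sparse vector; see Collier, Comminges and Tsybakov \cite{CCT}. Thresholds of the form $N^{1-1/k}$ appear in the work of Kong and Valiant \cite{KV} on regression with unknown covariance, and related thresholds appear for general smooth functionals \cite{KZ}. Our estimator combines two known ideas: unbiased estimation of products from independent samples \cite{KV,KL}, and fitting a model with few atoms to estimated moments \cite{WY}. The second moment method for sparse rank one matrices is standard; see \cite{BMVVX}.

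To our knowledge, the rate \eqref{eq:rate} and its dependence on the rank are new. So are the two main tools, Lemmas \ref{lemma:moment} and \ref{lemma:chain}.

\vskip2mm
Section \ref{section:prelim} contains these tools. We prove Theorem \ref{theorem:lower} in Section \ref{section:lower} and Theorem \ref{theorem:upper} in Section \ref{section:upper}. Section \ref{section:ext} treats growing rank and returns to Vu's method.

\section{Preliminaries: Linear Algebra and Probability}\label{section:prelim}

\subsection{Linear algebra}\label{section:LA}

The \emph{dilation} of $A$ is the symmetric matrix
$$H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
Its eigenvalues are $\pm\sigma_i$, and its top eigenvector is $w=(u_1,v_1)/\sqrt2$, where $u_1$ is the first left singular vector. We call a $2N\times2N$ matrix \emph{odd} if its two diagonal $N\times N$ blocks vanish.

Consider three matrices $\hat A,A,\tilde A$, with dilations $\hat H,H,\tilde H$, such that
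\begin{equation}\label{eq:setting}
\begin{gathered}
\|\hat A\|=1,\qquad \|A-\hat A\|\le\zeta,\qquad\|\tilde A-\hat A\|\le\zeta,\qquad \zeta\le1/100,\\
\sigma_1(A)-\sigma_2(A)\ge\delta,\qquad \sigma_1(\tilde A)-\sigma_2(\tilde A)\ge\delta .
\end{gathered}
\end{equation}
Let $P$ be the spectral projection of $\hat H$ for the eigenvalues of absolute value greater than $1/2$, and let $Q=I-P$. Both are block diagonal, so the matrices
$$S:=PHP,\qquad X:=QHP,\qquad Z:=QHQ$$
are odd. We have $\|X\|\le\zeta$, $\|Z\|\le0.51$ and $\|S^{-1}\|\le3$, where the inverse is taken on the range of $P$. For $z\ge0.99$ put
$$F(z):=S+X^T(z-Z)^{-1}X .$$
A tilde marks the corresponding objects for $\tilde A$, formed with the same $P$.

\begin{lemma}\label{lemma:schur}
Under \eqref{eq:setting},
$$\sin\angle(v_1(A),v_1(\tilde A))\le8\zeta+\frac2\delta\sup_{z\ge0.99}\|F(z)-\tilde F(z)\| .$$
If $\rank P=2$, the left side is at most $6\zeta$.
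\end{lemma}

\begin{proof}
By symmetry, assume that $z:=\|\tilde A\|\ge\|A\|$. Let $y=P\tilde w$. The equation $\tilde H\tilde w=z\tilde w$ gives
$$Q\tilde w=(z-\tilde Z)^{-1}\tilde Xy,\qquad \tilde F(z)y=zy .$$
Set $x:=y+(z-Z)^{-1}Xy$. Then $\|x-\tilde w\|\le5\zeta$, and
$$(z-H)x=(z-F(z))y=(\tilde F(z)-F(z))y .$$
On $w^\perp$, all eigenvalues of $z-H$ are at least $\delta$. Hence $\dist(x,\R w)\le\|F(z)-\tilde F(z)\|/\delta$. The first claim follows by looking at the last $N$ coordinates.

The eigenvalue equations also give $\|Qw\|,\|Q\tilde w\|\le\zeta/0.48$. If $\rank P=2$, this puts both $v_1(A)$ and $v_1(\tilde A)$ within $3\zeta$ of the line $\R v_1(\hat A)$.
\end{proof}

\subsection{Moment lemma}

It is classical that a measure with few atoms is determined by its first few moments. In the next lemma, that principle would require all moments up to order $4p$. The point is that half of the odd moments can be dropped, while the bound remains linear.

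\begin{lemma}\label{lemma:moment}
Let $T,\tilde T$ be symmetric odd matrices of rank at most $2p$ and norm at most $0.6$, and let $X,\tilde X$ be odd. Put
$$R_j:=X^TT^jX-\tilde X^T\tilde T^j\tilde X,\qquad j\ge0 .$$
Assume that $\|R_j\|\le g$ for all even $j\le4p$ and all odd $j\le2p-1$. Then for real $|u|\le3/2$,
$$\Big\|\sum_{j\ge0}R_ju^j\Big\|\le C(p)\,g .$$
\end{lemma}

\begin{proof}
The matrix $R_j$ is symmetric. It is block diagonal for even $j$, and odd for odd $j$. Fix unit vectors $a_1\in\R^N\oplus0$ and $a_2\in0\oplus\R^N$. For complex $|u|\le3/2$, consider
$$\Gamma(u):=\Big(\sum_{j\ge1}a_s^TR_ja_t\,u^j\Big)_{s,t=1,2}
=\begin{pmatrix}\alpha_1(u)&\omega(u)\\ \omega(u)&\alpha_2(u)\end{pmatrix}.$$
Here $\alpha_1,\alpha_2$ are even functions and $\omega$ is an odd function. Write $\|\cdot\|_\infty$ for the supremum on the disc. It suffices to show that all three functions have norm $O(g)$.

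Let $\theta_1,\dots,\theta_m$, with $m\le4p$, be the nonzero eigenvalues of $T$ and of $\tilde T$, counted with multiplicity. By the spectral theorem there are $z_i\in\R^2$ such that
$$\Gamma(u)=\sum_{i=1}^m\pm\frac{\theta_iu}{1-\theta_iu}\,z_iz_i^T .$$
Let $\pi(u)=\prod_i(1-\theta_iu)$. Then $\pi\alpha_1$ and $\pi\alpha_2$ are polynomials of degree at most $4p$. So is $\pi\det\Gamma$, since by the Cauchy--Binet formula
$$\det\Gamma(u)=\sum_{i<l}\pm\frac{\theta_i\theta_lu^2}{(1-\theta_iu)(1-\theta_lu)}\det(z_i,z_l)^2 .$$
The coefficients of $\pi$ are $O(1)$, and $|\pi|\ge10^{-4p}$ on the disc. Therefore, if $\pi\phi$ is a polynomial of degree at most $4p$, then $\|\phi\|_\infty$ is at most $C(p)$ times the largest absolute value of a Taylor coefficient of $\phi$ of degree at most $4p$. In particular, $\|\alpha_1\|_\infty$ and $\|\alpha_2\|_\infty$ are $O(g)$.

Let $\Omega=\|\omega\|_\infty$. By Cauchy's estimate, the Taylor coefficients of $\omega$ satisfy $|\omega_j|\le\Omega$. A coefficient of $\omega^2$ of degree at most $4p$ is a sum of products $\omega_i\omega_j$ with $i,j$ odd and $i+j\le4p$. One of the two indices is at most $2p-1$, so $|\omega_i\omega_j|\le g\Omega$. Taking $\phi=\det\Gamma=\alpha_1\alpha_2-\omega^2$, we get $\|\det\Gamma\|_\infty=O(g^2+g\Omega)$. Thus $\Omega^2=O(g^2+g\Omega)$, and $\Omega=O(g)$.
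\end{proof}

\subsection{Probability}

Let $\|B\|_{(n)}$ be the largest norm of a submatrix of $B$ with at most $2n$ rows and at most $2n$ columns. The following estimates are standard.

\begin{lemma}\label{lemma:norm}
There is an absolute constant $C$ with the following property. Let $E$ be an $N\times N$ gaussian or Bernoulli matrix. Then $\|E\|_{(n)}\le C\sqrt d$ with probability at least $0.99$. If $U,V$ are fixed matrices of rank at most $m$, then $\E\|UEV\|\le C\sqrt m\,\|U\|\|V\|$.
\end{lemma}

\begin{proof}
For fixed unit vectors, $\P(|u^TEv|\ge t)\le2e^{-t^2/2}$. The unit sphere of an $m$-dimensional space has a $1/4$-net of size at most $9^m$, and the norm of a bilinear form is at most twice its maximum on a pair of such nets. Now apply the union bound. For the first claim, note that there are $e^{O(d)}$ submatrices.
\end{proof}

Let $G$ be a standard gaussian matrix. The density of $U+G$ with respect to the law of $G$ is $\Lambda_U(B)=\exp(\langle U,B\rangle-\langle U,U\rangle/2)$, with the entrywise inner product. It satisfies
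\begin{equation}\label{eq:second}
\E\,\Lambda_U(G)\Lambda_{U'}(G)=\exp\langle U,U'\rangle .
\end{equation}

Fix integers $k\ge2$ and $2\le n'\le N'$. A \emph{random sparse vector} is a uniformly chosen vector in $\R^{N'}$ with exactly $n'$ nonzero coordinates, each equal to $\pm1/\sqrt{n'}$. Let $\rho$ be the inner product of two independent random sparse vectors. Define
\begin{equation}\label{eq:DM}
a:=\frac{N'^{\,1-1/k}}{n'},\qquad D:=\frac{n'}2\log(1+a),\qquad M:=\frac{N'}{\sqrt{1+a}},\qquad b:=\sqrt{D/40},
\end{equation}
and $\psi(t):=\min\{Mt^2,D|t|\}$. The next lemma is proved in Appendix \ref{section:appendix}.

\begin{lemma}\label{lemma:sparse}
We have $D\le M$, $D^k\le M^{k-1}$ and $\E e^{\psi(\rho)/4}\le3$.
\end{lemma}

Now consider a chain of observations. Let $\xi_0=1\in\R$, let $\xi_1,\xi_2,\dots$ be independent random sparse vectors, and let
$$B_j=b\,\xi_{j-1}\xi_j^T+G_j,\qquad j\ge1,$$
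with independent standard gaussian matrices $G_j$. Draw two vectors independently from the conditional law of $\xi_j$ given $B_1,\dots,B_j$, and let $q_j$ be their inner product. In particular, $q_0=1$. Put
$$\mu_j:=(D/M)^j,\qquad \psi_j(t):=\psi(t)\,\one_{\{|t|>\mu_j\}} .$$
The key lemma says that beyond the level $\mu_j$, the tail of $q_j$ obeys the same kind of bound as if nothing had been observed.

\begin{lemma}\label{lemma:chain}
For every $j\ge0$, we have $\E\exp(\psi_j(q_j)/40)\le3$.
\end{lemma}

\begin{proof}
We first show that for $|s|,|t|\le1$,
\begin{equation}\label{eq:product}
D|st|\le\psi_j(s)+\psi(t)\qquad\text{if }|s|>\mu_j\text{ or }|t|>\mu_{j+1}.
\end{equation}
If $|s|>\mu_j$, this holds because $\psi(t)\ge Dt^2$ on $[-1,1]$. Otherwise $D|st|\le M\mu_{j+1}|t|\le Mt^2$, and also $D|st|\le D|t|$.

We use induction on $j$. The case $j=0$ is trivial, as $\psi_0(1)=0$. Let $j\ge1$ and $I\subset\R$. Condition on $B_1,\dots,B_{j-1}$, and let $\nu$ be the conditional law of the pair $(\xi_{j-1},\xi_j)$. Under $\nu$, the vector $\xi_j$ is still a random sparse vector independent of $\xi_{j-1}$. With $U=b\,\xi_{j-1}\xi_j^T$, and primes denoting a second copy, define
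$$\bar\Lambda=\int\Lambda_U\,d\nu,\qquad
W=\iint\one_{\{\xi_j\cdot\xi_j'\in I\}}\Lambda_U\Lambda_{U'}\,d\nu\,d\nu\le\bar\Lambda^2 .$$
The matrix $B_j$ has density $\bar\Lambda$. By Bayes' rule, given $B_j$, the event $q_j\in I$ has probability $W/\bar\Lambda^2$. So its probability given $B_1,\dots,B_{j-1}$ is
$$\E\,\frac{W(G)}{\bar\Lambda(G)}\le\E\sqrt{W(G)}\le\sqrt{\E\,W(G)} .$$
Evaluate the right side by \eqref{eq:second}, and average over $B_1,\dots,B_{j-1}$ using Jensen's inequality. This gives
$$\P(q_j\in I)^2\le\E\big[\one_{\{\rho\in I\}}\exp(b^2q_{j-1}\rho)\big],$$
where $\rho$ is independent of $q_{j-1}$.

Take $I=\{\psi_j\ge s\}$ with $s>0$. When $\rho\in I$ we have $|\rho|>\mu_j$. By \eqref{eq:product}, the induction hypothesis and Lemma \ref{lemma:sparse},
$$\P(\psi_j(q_j)\ge s)^2\le3\,\E\big[\one_{\{\psi(\rho)\ge s\}}e^{\psi(\rho)/40}\big]\le9e^{-s/8}.$$
Hence
$$\E e^{\psi_j(q_j)/40}\le1+\frac3{40}\int_0^\infty e^{s/40-s/16}\,ds=3 .\qedhere$$
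\end{proof}

\section{Proof of Theorem \ref{theorem:lower}}\label{section:lower}

It suffices to treat the three terms separately. Constants in this section depend only on $k$.

\subsection{The first two terms}

By a volume argument, the unit ball of $\R^{r-1}$ contains $m\ge3^{r-1}$ points at mutual distance at least $1/3$. The unit ball of $\R^{N-1}$ contains $m\ge\max\{3,e^{cd}\}$ such points with at most $n-1$ nonzero coordinates each. This follows from the same volume argument when $N=O(n)$, and from the Gilbert--Varshamov bound for constant weight codes otherwise.

For a point $z$ in either family and $0<\theta\le1/2$, set
$$v_z=\big(\sqrt{1-\theta^2\|z\|^2},\ \theta z\big).$$
Two distinct vectors of this form are at distance at most $3\theta$, and the sine of their angle is at least $\theta/5$.

For the first family, take $A_z=\sigma I_r+\delta v_zv_z^T$, padded with zeros, and $\theta=c\min\{1,\sqrt r/\delta\}$. For the second, take $A_z=\sigma e_1v_z^T$ and $\theta=c\min\{1,\sqrt d/\sigma\}$. In both cases $A_z\in\CA$ and $v_1(A_z)=v_z$.

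The Kullback--Leibler divergence between the laws of $A_z+E$ and $A_{z'}+E$ is half the squared Frobenius norm of $A_z-A_{z'}$. For small $c$ it is at most $0.1\log m$. By Fano's inequality, every guess of a uniformly random $z$ is wrong with probability at least $0.9-\log2/\log m>1/4$. Hence $\eps^*\ge\theta/10$.

\subsection{The construction}

We turn to the third term. As $d_1\le1$, we may assume $k\ge2$. Put $n'=\lfloor(n-2)/k\rfloor$ and $N'=\lfloor(N-2)/k\rfloor$, and define $b$ by \eqref{eq:DM}. Then $b^2=\Theta(d_k)$ and $d_k\le d$. We must prove that
\begin{equation}\label{eq:goal}
\eps^*\ge c\min\Big\{1,\frac{b^k}{\sigma^{k-1}\delta}\Big\}.
\end{equation}
If $b>\sigma/100$ or $\delta>\sigma/400$, this follows from the bound $\eps^*\ge c\min\{1,\sqrt d/\sigma\}$. So assume
$$b\le\sigma/100,\qquad \gamma:=4\delta\le\sigma/100 .$$

We build a weighted graph. Let $h=\lfloor(k-1)/2\rfloor$.
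\begin{itemize}
\item Start with a path $p_1p_2p_3p_4$ whose edges have weights $\sigma',\gamma,\sigma$, in this order. The weight $\sigma'$ is specified below.
\item Attach a path $p_4=x_0,x_1,\dots,x_h$ with all weights equal to $b$. Put $x=x_h$.
\item If $k$ is odd, attach a second path $p_3=y_0,y_1,\dots,y_h$ with all weights equal to $b$, and put $y=y_h$. If $k$ is even, let $y$ be a new isolated vertex.
\end{itemize}
Let $J_0$ be the weighted adjacency matrix. Let $J_1$ be the matrix obtained by adding the edge $xy$ with weight $b/2$. In both, $\sigma'$ is the largest eigenvalue of $J_0$ with $p_1$ and $p_2$ deleted.

We call the edges of weight $b$ or $b/2$ just introduced \emph{light}, and the vertices other than $p_1,\dots,p_4$ \emph{hidden}. There are at most $k$ hidden vertices. Every vertex meets at most two light edges, so the light edges form a matrix of norm at most $2b\le0.02\sigma$. In particular, $\sigma\le\sigma'\le1.02\sigma$.

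The graph of $J_1$ is connected and bipartite. Call the vertices on the side of $p_1,p_3$ \emph{columns}, and the others \emph{rows}. Assign a unit vector $\xi_s\in\R^N$ to each vertex $s$ as follows. Put $\xi_{p_1}=\xi_{p_2}=e_1$ and $\xi_{p_3}=\xi_{p_4}=e_2$. Give the hidden vertices disjoint fixed sets of $N'$ coordinates in $\{3,\dots,N\}$, and independent random sparse vectors on these sets. Finally, define the random matrices
$$A_i:=\sum_{s\text{ row},\ t\text{ column}}J_i(s,t)\,\xi_s\xi_t^T,\qquad i=0,1 .$$

They have at most $2+kn'\le n$ nonzero rows and columns. Their rank is at most the number of row vertices. This number is $(k+3)/2$ for odd $k$ and $2+\lfloor k/4\rfloor$ for even $k$, so it is at most $r$ because $k\in K_r$.

The vectors on each side are orthonormal, so the nonzero singular values of $A_i$ are the positive eigenvalues of $J_i$. Let $\lambda_i$ be the largest one, and $f_i$ a corresponding nonnegative unit eigenvector. Then $\lambda_1\ge\lambda_0$, and
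$$v_1(A_i)=\sqrt2\sum_{t\text{ column}}f_i(t)\,\xi_t .$$

\subsection{The gap}

Let $f_*$ be a nonnegative unit eigenvector for the eigenvalue $\sigma'$ of $J_0$ with $p_1,p_2$ deleted. The matrix of the edge $p_3p_4$ is negative semidefinite on the orthogonal complement of $\one_{p_3}+\one_{p_4}$. So the component of $f_*$ in that complement has norm at most $2b/\sigma'\le0.02$, and $f_*(p_3)\ge0.6$.

The unit vector $\frac12(\one_{p_1}+\one_{p_2})+f_*/\sqrt2$ has Rayleigh quotient $\sigma'+\gamma f_*(p_3)/\sqrt2$ for $J_0$. Together with Weyl's inequality, this gives
\begin{equation}\label{eq:lambda}
\sigma'+0.4\gamma\le\lambda_0\le\sigma'+\gamma\le1.03\sigma .
\end{equation}

Next, delete $p_4$ from $J_i$. Consider a unit vector that has norm $s$ on $\{p_1,p_2\}$ and norm $t$ on the remaining vertices. Its Rayleigh quotient is at most
$$\sigma's^2+2\gamma st+2bt^2\le\sigma'+\frac{\gamma^2}{\sigma'-2b}\le\sigma'+0.1\gamma .$$
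By interlacing, $\sigma_2(A_i)\le\sigma'+0.1\gamma$. Thus the gap is at least $0.3\gamma\ge\delta$, and both $A_0$ and $A_1$ always belong to $\CA$.

\subsection{The singular vectors are far apart}

Hidden vertices meet only light edges, so $f_i$ has norm at most $2b/\lambda_i\le0.02$ on them. Hence the first two coordinates of $v_1(A_i)$ form a vector $\sqrt2\,(f_i(p_1),f_i(p_3))$ of length at least $0.99$. The eigenvalue equations at $p_1$ and $p_2$ give its slope exactly:
\begin{equation}\label{eq:slope}
\tau_i:=\frac{f_i(p_3)}{f_i(p_1)}=\frac{\lambda_i^2-\sigma'^2}{\sigma'\gamma}.
\end{equation}
By \eqref{eq:lambda}, $0.8\le\tau_0\le3$. It follows that $f_0(p_3)\ge0.43$ and $f_0(p_4)\ge\sigma f_0(p_3)/\lambda_0\ge0.4$.

Since $f_0$ is nonnegative, the eigenvalue equation gives $f_0(x_j)\ge(b/\lambda_0)f_0(x_{j-1})$. Thus $f_0(x)\ge0.4\,(b/2\sigma)^h$. For odd $k$ the same bound holds for $f_0(y)$. Now
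$$\lambda_1^2\ge\|J_1f_0\|^2\ge\lambda_0^2+2\lambda_0b\,f_0(x)f_0(y)+\frac{b^2}4f_0(x)^2 .$$
Use the middle term if $k=2h+1$, and the last term if $k=2h+2$. In both cases $\lambda_1^2-\lambda_0^2\ge c\sigma^2(b/\sigma)^k$. By \eqref{eq:slope},
$$\tau_1-\tau_0\ge\frac{c\,b^k}{\sigma^{k-1}\delta}.$$
Projecting on the first two coordinates, we conclude that any realization of $A_0$ and any realization of $A_1$ satisfy
\begin{equation}\label{eq:far}
\begin{aligned}
\sin\angle(v_1(A_0),v_1(A_1))&\ge0.99\sin(\arctan\tau_1-\arctan\tau_0)\\
&\ge c\min\Big\{1,\frac{b^k}{\sigma^{k-1}\delta}\Big\}.
\end{aligned}
\end{equation}

\subsection{The observations are close}

Let $\P_i$ be the law of $A_i+E$. Distinct edges occupy disjoint blocks of this matrix. Outside the block of the edge $xy$, the entries have the same law for $i=0$ and $i=1$. Condition on all these entries.

The vectors $\xi_x$ and $\xi_y$ remain independent, since they belong to separate chains. The likelihood ratio $d\P_1/d\P_0$ is the conditional average of $\Lambda_U$ on the remaining block, where $U=\frac b2\xi_x\xi_y^T$ up to transposition. By \eqref{eq:second},
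$$\int\Big(\frac{d\P_1}{d\P_0}\Big)^2d\P_0=\E\exp(b^2qq'/4).$$
Here $q$ and $q'$ are independent, and $q$ has the law of $q_h$. The variable $q'$ has the law of $q_h$ for odd $k$, and the law of $\rho$ for even $k$.

Let $k=2h+1$. Then $D\mu_h^2=D^k/M^{k-1}\le1$, which bounds $D|qq'|$ when $|q|,|q'|\le\mu_h$. Otherwise we apply \eqref{eq:product}, taking for $t$ a variable that exceeds $\mu_h$ in absolute value. In all cases,
$$D|qq'|\le1+\psi_h(q)+\psi_h(q').$$
Let $k=2h+2$. Then $D\mu_h\mu_{h+1}=D^k/M^{k-1}\le1$, and \eqref{eq:product} gives
$$D|qq'|\le1+\psi_h(q)+\psi(q').$$

For either parity, Lemmas \ref{lemma:sparse} and \ref{lemma:chain} yield $\E\exp(b^2|qq'|)\le9e^{1/40}<10$. By Jensen's inequality, the second moment of the likelihood ratio is at most $10^{1/4}<2$. So the total variation distance between $\P_0$ and $\P_1$ is at most $1/2$.

Suppose that $\eps^*$ were less than half of the right side of \eqref{eq:far}. Then some estimator would identify $i$ with probability at least $0.9$ under each $\P_i$, and the total variation distance would be at least $0.8$. This contradiction proves \eqref{eq:goal} and the theorem. \qed

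\section{Proof of Theorem \ref{theorem:upper}}\label{section:upper}

Constants in this section depend only on $r$. Put $\ell=4r-6$. We first show that a rough estimate of $A$, together with $\ell$ approximate moments, determines $v_1$ accurately.

\subsection{A deterministic bound}

\begin{lemma}\label{lemma:stability}
Assume \eqref{eq:setting}, with $A$ and $\tilde A$ of rank at most $r$. Let $P_0$ be the orthogonal projection on the range of $\hat H$. Suppose that $\eta_1\le\dots\le\eta_\ell$ and
$$\|P_0(H^k-\tilde H^k)P_0\|\le\eta_k,\qquad1\le k\le\ell .$$
Put $g_k=\min\{\eta_k,\zeta^k\}$ and $g=\max_{k\in K_r}g_k$. Then
$$\sin\angle(v_1(A),v_1(\tilde A))\le C(\zeta+g/\delta).$$
\end{lemma}

\begin{proof}
We use the notation of Section \ref{section:LA}. By Lemma \ref{lemma:schur}, we may assume that $\rank P\ge4$, and it suffices to prove $\|F(z)-\tilde F(z)\|=O(g)$ for $z\ge0.99$.

Let $p=r-2$, and consider the Schur complement
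$$T:=Z-XS^{-1}X^T .$$
It is symmetric and odd, $\|T\|\le0.6$, and $\rank T=\rank H-\rank P\le2p$. The same holds for $\tilde T$. We verify the hypothesis of Lemma \ref{lemma:moment} in three steps.

First, let $Q_0=I-P_0$ and $L_k=P_0H(Q_0H)^{k-1}P_0$ for $k\le\ell$. Expanding $Q_0$ expresses $L_k$ as a fixed noncommutative polynomial in the bounded matrices $P_0H^iP_0$, $i\le k$. Hence $\|L_k-\tilde L_k\|=O(\eta_k)$. Since $Q_0\hat H=0$, we also have $\|L_k\|,\|\tilde L_k\|\le\zeta^k$ for $k\ge2$, while $\|L_1-\tilde L_1\|\le2\zeta$. Thus
\begin{equation}\label{eq:L}
\|L_k-\tilde L_k\|=O(g_k).
\end{equation}
In particular, $\|S-\tilde S\|$ and $\|S^{-1}-\tilde S^{-1}\|$ are $O(g_1)$.

Second, let $j+2\le\ell$ and $P_1=P_0-P$. Substitute $Q=Q_0+P_1$ in
$$X^TZ^jX=PH(QH)^{j+1}P .$$
The result is $PL_{j+2}P$ plus a bounded number of products
$$(PL_{k_1}P_1)(P_1L_{k_2}P_1)\cdots(P_1L_{k_t}P),\qquad t\ge2,\quad k_1+\dots+k_t=j+2 .$$
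The first and last factors have norm at most $\zeta$. When the index is $1$, this is because $P\hat HP_1=0$. Replace the factors by their tilde versions one at a time. At each step at least one of the unchanged factors has norm at most $\zeta$. By \eqref{eq:L},
\begin{equation}\label{eq:Z}
\|X^TZ^jX-\tilde X^T\tilde Z^j\tilde X\|=O\big(g_{j+2}+\zeta\max_{k\le j+1}g_k\big).
\end{equation}

Third, expand $T^j$. The difference $X^TT^jX-X^TZ^jX$ is a signed sum of products of at least two factors $X^TZ^iX$, $i<j$, separated by $S^{-1}$. Each such factor has norm at most $\zeta^2$. Replacing factors one at a time again, we see that the bound in \eqref{eq:Z} also holds for
$$R_j=X^TT^jX-\tilde X^T\tilde T^j\tilde X .$$

For $k<\ell$ we have $\zeta g_k\le\min\{g_k,g_{k+1}\}\le g$, since one of $k$ and $k+1$ is even and so lies in $K_r$. Therefore $\|R_j\|=O(g)$ whenever $j+2\in K_r$. These indices are exactly the even $j\le4p$ and the odd $j\le2p-1$.

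Let $\Phi(z)=X^T(z-T)^{-1}X$. Lemma \ref{lemma:moment}, with $u=1/z$, gives $\|\Phi(z)-\tilde\Phi(z)\|=O(g)$. By the resolvent identity,
$$F(z)=S+\big(I-\Phi(z)S^{-1}\big)^{-1}\Phi(z).$$
As $\|\Phi(z)\|\le3\zeta^2$ and $\|S^{-1}\|\le3$, and likewise with tildes, we obtain $\|F(z)-\tilde F(z)\|=O(g)$.
\end{proof}

\subsection{The estimator}

We use the standard splitting of a gaussian observation. Draw independent standard gaussian matrices $G_0,\dots,G_\ell$, let $\bar G$ be their average, and put
$$Y_i=Y+\sqrt{\ell+1}\,(G_i-\bar G).$$
Computing covariances shows that the matrices $Y_i-A$ are independent, with independent $N(0,\ell+1)$ entries. Let $H_i$ be the dilation of $Y_i$.

By Lemma \ref{lemma:norm}, there is $\zeta_0=C\sqrt d$ such that $\|Y_0-A\|_{(n)}\le\zeta_0/2$ with probability at least $0.99$. Condition on a value of $Y_0$ with this property. We may assume $\sigma\ge101\zeta_0$, since otherwise the theorem is trivial.

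\vskip1mm
{\it Step 1.} Choose a matrix $\hat A$ of rank at most $r$, with at most $n$ nonzero rows and columns, such that $\|Y_0-\hat A\|_{(n)}\le\zeta_0/2$. The matrix $A$ is one candidate, and every candidate satisfies
$$\|\hat A-A\|=\|\hat A-A\|_{(n)}\le\zeta_0 .$$
Thus $s:=\|\hat A\|\ge\max\{100\zeta_0,\sigma_1/2\}$. Define $P_0$ as in Lemma \ref{lemma:stability}. It has rank at most $2r$.

\vskip1mm
{\it Step 2.} Estimate $P_0H^kP_0$ by $P_0H_1\cdots H_kP_0$. We have
$$H_1\cdots H_k-H^k=\sum_{i=1}^kH_1\cdots H_{i-1}(H_i-H)H^{k-i}.$$
Multiply by $P_0$ on both sides. In the $i$th term, condition on $H_1,\dots,H_{i-1}$ and apply Lemma \ref{lemma:norm} to the two blocks of $H_i-H$. The same lemma gives $\E\|H_i\|=O(s+\sqrt N)$. So each term has expected norm $O(\sqrt r\,(s+\sqrt N)^{k-1})$. By Markov's inequality, for a suitable $C_1$, with probability at least $0.95$,
\begin{equation}\label{eq:fit}
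\|P_0(H_1\cdots H_k-H^k)P_0\|\le C_1\sqrt r\,(s+\sqrt N)^{k-1},\qquad1\le k\le\ell .
\end{equation}

\vskip1mm
{\it Step 3.} Choose $\tilde A\in\CA$ such that $\|\tilde A-\hat A\|\le\zeta_0$ and \eqref{eq:fit} holds with $\tilde H$ in place of $H$. Output $\hat v=v_1(\tilde A)$.

\vskip1mm
The candidates in Steps 1 and 3 form compact sets, and the choices can be made measurably. If either set is empty, output any unit vector.

With probability at least $0.94$, the matrix $A$ is a candidate in both steps. In that case apply Lemma \ref{lemma:stability} to $\hat A/s$, $A/s$ and $\tilde A/s$, with gap $\delta/s$ and
$$\zeta=\frac{\zeta_0}s,\qquad \eta_k=\frac{2C_1\sqrt r}{s}\Big(1+\frac{\sqrt N}s\Big)^{k-1}.$$
Since $s\ge\sigma/2$ and $\Delta\ge1$, for $k\in K_r$ we have
$$s\,g_k=O\Big(1+\frac{\min\{N^{(k-1)/2},\,d^{k/2}\}}{s^{k-1}}\Big)=O(\Delta).$$
Hence $\sin\angle(\hat v,v_1)=O(\sqrt d/\sigma+\Delta/\delta)$. \qed

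\section{Extensions}\label{section:ext}

In a large array, the rank need not be fixed.

\begin{theorem}\label{theorem:growing}
Fix $\alpha>0$. If $n\ge8$, $N\ge n^{2+\alpha}$ and $2\le r\le n$, then
$$\eps^*=\Theta\Big(\min\Big\{1,\ \frac{\sqrt r}\delta+\frac{\sqrt d}\sigma+\frac d{\sigma\delta}\Big\}\Big),$$
with constants depending only on $\alpha$.
\end{theorem}

\begin{proof}
We have $\sqrt N/n\ge N^{\alpha/(4+2\alpha)}$, so $d_2=\Omega(d)$. The lower bound is Theorem \ref{theorem:lower} with $k=2$.

For the upper bound, run the estimator of Section \ref{section:upper} with $\ell=1$. The constants in $\zeta_0$ and in \eqref{eq:fit} are then absolute. By the definition of $F$,
$$\|F(z)-\tilde F(z)\|\le\|S-\tilde S\|+5\zeta^2\le\eta_1+5\zeta^2 ,$$
and Lemma \ref{lemma:schur} completes the proof.
\end{proof}

In this range, $\eps^*\to0$ exactly when $\delta\gg\sqrt r$ and $\sigma\delta\gg d$. We finish by checking that the variational method of \cite{Vu} succeeds under these same two conditions. So, for gaussian noise in a large array, no method gives vanishing error under weaker ones.

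\begin{proposition}\label{prop:variational}
Let $A\in\CA$, with any $N\ge n$, and let $E$ be gaussian or Bernoulli. Let $(\hat u,\hat v)$ maximize $u^T(A+E)v$ over unit vectors with at most $n$ nonzero coordinates. Then, for an absolute constant $C$, with probability at least $0.9$,
$$\sin^2\angle(\hat v,v_1)\le C\Big(\frac r{\delta^2}+\frac d{\sigma\delta}\Big).$$
\end{proposition}

\begin{proof}
Let $\hat w=(\hat u,\hat v)/\sqrt2$, with the sign chosen so that $\hat w\cdot w\ge0$. Let $W$ be the dilation of $E$, and let $\Pi$ be the projection on the range of $H$. Put $\theta=\|\hat w-w\|$ and $t=\|\hat w-\Pi\hat w\|$.

The quantity $\sigma_1-\hat w^TH\hat w$ is at least $\delta\theta^2/2$, and also at least $\sigma t^2$. By maximality, it is at most $\hat w^TW\hat w-w^TWw$. Add and subtract $(\Pi\hat w)^TW\Pi\hat w$, and note that each half of $\hat w\pm\Pi\hat w$ has at most $2n$ nonzero coordinates. This gives
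$$\tfrac14(\delta\theta^2+\sigma t^2)\le2t\,\|E\|_{(n)}+2\theta\,\|\Pi W\Pi\| .$$
By Lemma \ref{lemma:norm}, with probability at least $0.9$ the right side is $O(t\sqrt d+\theta\sqrt r)$. Completing squares, we get $\delta\theta^2=O(r/\delta+d/\sigma)$.
\end{proof}

When the rank grows with $n$ and $N\le n^2$, our bounds need not match, and we leave that range open.

\appendix

\section{Proof of Lemma \ref{lemma:sparse}}\label{section:appendix}

Since $a\le N'$ and $N'\ge2$, we have $M\ge1$. The elementary inequality $\log(1+a)\le a/\sqrt{1+a}$ gives
$$D\le\frac{n'a}{\sqrt{1+a}}=\frac{N'^{\,1-1/k}}{\sqrt{1+a}}\le M^{1-1/k}\le M .$$
This proves the first two claims.

Let $m$ be the size of the intersection of the two supports. Given the supports, $n'\rho$ is a sum of $m$ independent signs. The variable $m$ is hypergeometric. By Hoeffding's comparison theorem \cite[Theorem 4]{Hoe}, the expectation of a convex function of $m$ is at most the corresponding expectation for a binomial variable with parameters $n'$ and $n'/N'$. Hence
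$$\E e^{\lambda n'\rho}=\E(\cosh\lambda)^m\le\exp\Big(\frac{n'^2}{N'}(\cosh\lambda-1)\Big)\le\exp\Big(\frac{n'^2\lambda^2e^{|\lambda|}}{2N'}\Big).$$
Put $\theta=\lambda n'$. If $|\theta|\le D$, then $e^{|\lambda|}\le\sqrt{1+a}$, and so $\E e^{\theta\rho}\le e^{\theta^2/(2M)}$.

For $t>0$, Markov's inequality with $\theta=\min\{Mt,D\}$ gives $\P(|\rho|\ge t)\le2e^{-\psi(t)/2}$. Thus $\P(\psi(\rho)\ge s)\le2e^{-s/2}$, and
$$\E e^{\psi(\rho)/4}\le1+\frac12\int_0^\infty e^{-s/4}\,ds=3 .$$
This completes the proof. \qed

\end{document}
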